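\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pr}{Problem}
\newtheorem{as}{Assumption}

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{\bf Sharp Bounds on the Portfolio Jump\\ in the Unified Model of Retirement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this study we ask how small the jumps at voluntary retirement can be in the model of Jeon and Koo (2021), which has a constant wage, a Black--Scholes market, and general felicity functions before and after retirement. They show that the risky holding jumps down when the risk premium is positive. We bound the size of this jump. Suppose that consumption falls at retirement by at most a fraction $\delta<1$ of the wage, both for a given agent and for all agents with her preferences and lower wages. Then her portfolio jump is at least a positive multiple of her wage, and the multiple does not depend on the felicity functions. We identify the best multiple, with or without a mandatory retirement date, and show that power utility or additive disutility attains it. If the Sharpe ratio is large enough and the mandatory date is distant or absent, the bound is still positive at $\delta=1$, whereas no positive bound exists for $\delta>1$. Without a mandatory date, we also obtain the sharp bound for a bounded range of wages, and a sharp bound in terms of retirement wealth when borrowing against wages is forbidden.
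\end{abstract}

\noindent{\bf JEL Classification Codes}: D14, D15, E21, G11

\medskip
\noindent{\em Keywords}: Borrowing Constraint, Consumption, Portfolio, Reservation Wage, Retirement, Utility Function

\section{Introduction}

In this study we investigate how far the abrupt changes in behavior at voluntary retirement can be reduced by a choice of utility functions. In \citet{FP} and \citet{DL} both consumption and the risky holding jump when the agent retires, while in \citet{CS} and \citet{YK} consumption is continuous. \citet{JK} trace this disagreement to the special utility functions used, and solve a unified model with a general pair of felicity functions. Two predictions hold throughout their class: retirement wealth increases with the wage, and the risky holding jumps down if the risk premium is positive (their Propositions 4.1 and 4.2).

These are predictions about signs. Since the unified model has two free functions, one may hope to choose them so that both jumps are small.

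Our objective is (i) to show that this is possible at a single wage and (ii) to determine how badly it fails when the same preferences describe workers with different wages. Let $\Delta c(\e)$ and $\Delta\pi(\e)$ be the falls in consumption and in the risky holding of an agent with wage $\e$ who retires $T\in(0,\infty]$ years before the mandatory date. Theorem \ref{thm:main} shows that, for $0\le\delta\le1$,
\[
\Delta c(\e')\le\delta\e'\ \text{ for all }\e'\in(0,\e]
\qquad\Longrightarrow\qquad
\Delta\pi(\e)\ge\frac{2\,d_T(\delta)}{\mu-r}\,\e .
\]
Here $\mu-r>0$ is the risk premium. The constant $d_T(\delta)$ depends only on $T$, $\delta$, the interest rate $r$, the discount rate $\rho$ and the Sharpe ratio $\theta$, and it is best possible. It is the root of a quadratic when $T=\infty$ and has a variational description otherwise. It is positive for $\delta<1$. Whenever it is positive, it is attained by the preferences of \citet{FP} or of \citet{CS}, so the general class does no better than these special cases. If $\rho+\theta^2>2r$ and $T$ is large, the bound is discontinuous in $\delta$: it is positive at $\delta=1$, and no positive bound holds for any $\delta>1$.

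For $T=\infty$ we prove three further results. Theorem \ref{thm:identity} gives an identity between the two jumps and describes all twice continuously differentiable schedules $\Delta\pi$ that can occur on a compact interval of wages. Corollary \ref{cor:range} gives the sharp bound when consumption is restricted only on such an interval. Theorem \ref{thm:borrow} gives a sharp bound, in terms of retirement wealth, when wealth must stay nonnegative.

The bounds are large. Take $r=\rho=2\%$, a risk premium of $6\%$, a volatility of $20\%$, and $\delta=1/4$. Without a mandatory date, the agent must sell risky assets worth at least 93 years of wages at the instant of retirement. If she cannot borrow against wages and retires with wealth equal to 10 years of wages, the figure is at least 19 years. If she can borrow and retires four years before a mandatory date, it is at least 8 years.

The closest earlier result is Proposition 4.2 of \citet{JK}, which expresses the portfolio jump through the marginal benefit of work at the free boundary. That formula is our starting point. \citet{FZ}, \citet{BHZ} and \citet{GPS} find drops in risky investment in richer environments with parametric preferences. We know of no earlier lower bound on the size of the drop that is uniform over felicity functions. Theorem \ref{thm:identity} is in the spirit of the inverse problems of \citet{HH} and \citet{CHO}, which have no retirement decision. We treat all wages at once through a Gittins index, an idea found in \citet{Kar} and \citet{BE}. The smooth-fit argument is of the kind used by \citet{DP}, and the treatment of the borrowing constraint by reflection goes back to \citet{HP} and \citet{EJ}.

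Section \ref{sec:model} describes the model, and Section \ref{sec:opt} studies the retirement boundary as a function of the wage. Section \ref{sec:jumps} proves the bounds, and Section \ref{sec:borrow} treats the borrowing constraint. Section \ref{sec:example} gives examples, and Section \ref{sec:conclusion} contains closing remarks. The verification arguments are in the appendices.

\section{Model}\label{sec:model}

We use the model of \citet{JK} and add an optional mandatory retirement date. The risk-free rate is $r>0$. The risky asset follows $dS_t/S_t=\mu\,dt+\sigma\,dB_t$ with $\mu>r$ and $\sigma>0$, and information is generated by the Brownian motion $B$. The agent discounts at rate $\rho>0$. Put
\[
\theta=\frac{\mu-r}{\sigma},\qquad \xi_t=e^{-rt-\theta^2t/2-\theta B_t},\qquad Z_t=\rho t+\log\xi_t,\qquad \kappa=\rho-r+\frac{\theta^2}{2}.
\]
Define $p>0$ and $q>1$ by the factorization
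\[
\A\equiv\frac{\theta^2}{2}\partial_z^2+\kappa\partial_z-r=\frac{\theta^2}{2}(\partial_z-p)(\partial_z+q).
\]
Thus $\theta^2pq=2r$, and $p<1$ if and only if $\rho+\theta^2>2r$. In the notation of \citet{JK}, $p=n_1-1$ and $q=1-n_2$. For smooth $f$, the process $\xi_tf(Z_t)-\int_0^t\xi_s\A f(Z_s)ds$ is a local martingale. On a bounded time interval, $Z$ is a Brownian motion with drift $\kappa$ and variance rate $\theta^2$ under the risk-neutral measure $\mathbb Q$.

The class $\Sigma$ consists of the strictly increasing, strictly concave $C^1$ functions $u$ on $(0,\infty)$ with $u'(\infty)=0$ and $\int_0^1y^{q-1}I_u(y)dy<\infty$. Here $I_u$ is the inverse of $u'$, set to zero for $y\ge u'(0+)$. We put $u(0)=u(0+)$ and $\tilde u(y)=\sup_{c\ge0}(u(c)-yc)$. The felicity functions before and after retirement are $u_B$ and $u_A$, and we write
\[
c_B(z)=I_{u_B}(e^z),\qquad c_A(z)=I_{u_A}(e^z),\qquad w(z)=e^{-z}\big(\tilde u_A(e^z)-\tilde u_B(e^z)\big).
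\]
We call $w(z)$ the {\em reservation wage} at marginal utility $e^z$. The two assumptions of \citet{JK} read as follows, and we maintain them throughout.

\begin{as}\label{as:1}
$u_B,u_A\in\Sigma$, and $u_B(c_B(z))<u_A(c_A(z))$ for all $z\in\R$.
\end{as}

\begin{as}\label{as:2}
The wage satisfies $0<\e<w(-\infty)$.
\end{as}

We denote by $\cU$ the set of pairs $(u_B,u_A)$ satisfying Assumption \ref{as:1}.

\begin{pr}\label{pr:1}
Given $T\in(0,\infty]$ and $x>-\e(1-e^{-rT})/r$, maximize
\[
\E\left[\int_0^\tau e^{-\rho t}u_B(c_t)dt+\int_\tau^\infty e^{-\rho t}u_A(c_t)dt\right]
\]
over stopping times $\tau$ with values in $[0,T]$ and progressively measurable $c\ge0$ and $\pi$, with $c$ and $\pi^2$ locally integrable, subject to
\[
dX_t=\big[rX_t+(\mu-r)\pi_t+\e{\bf 1}_{\{t<\tau\}}-c_t\big]dt+\sigma\pi_t\,dB_t,\qquad X_0=x,\qquad X_t\ge-\frac{\e}{r}{\bf 1}_{\{t<\tau\}}.
\]
\end{pr}

\section{Optimization}\label{sec:opt}

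\subsection{Properties of the class $\cU$}

We call $c:\R\to[0,\infty)$ a {\em consumption curve} if it is continuous and nonincreasing, is strictly decreasing where positive, and satisfies $c(-\infty)=\infty$, $c(\infty)=0$ and $\int_{-\infty}^0e^{qz}c(z)dz<\infty$.

\begin{lem}\label{lem:w}
For a pair in $\cU$, the functions $c_B$ and $c_A$ are consumption curves, $w\in C^1$, and
\begin{equation}\label{eq:w}
w+w'=c_B-c_A,\qquad w'<0 .
\end{equation}
Moreover $w(\infty)=0$. Conversely, any two consumption curves and any $w\in C^1$ satisfying \eqref{eq:w} arise from a pair in $\cU$.
\end{lem}

\begin{proof}
The first claim restates the definition of $\Sigma$. The equation in \eqref{eq:w} follows from $\tilde u'=-I_u$, and it gives $w(\infty)=0$ because its right side tends to zero. It also gives $w'=e^{-z}\big(u_B(c_B)-u_A(c_A)\big)$, so $w'<0$ is equivalent to the inequality in Assumption \ref{as:1}.

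Conversely, a consumption curve determines $u'$, and hence a member of $\Sigma$ up to an additive constant. The functions $yw(\log y)$ and $\tilde u_A(y)-\tilde u_B(y)$ have the same derivative, and we choose the constant in $u_A$ to make them equal.
\end{proof}

For continuous $f\ge0$ we have the resolvent formula \citep[Proposition 4.1]{KMZ}
\begin{equation}\label{eq:res}
\cR f(z)\equiv\E\int_0^\infty\xi_tf(z+Z_t)dt
=\frac{2}{\theta^2(p+q)}\left[\int_{-\infty}^ze^{-q(z-s)}f(s)ds+\int_z^\infty e^{-p(s-z)}f(s)ds\right].
\end{equation}
When finite, $\cR f$ is $C^2$ and $\A\cR f=-f$. We use the following facts from Section 3.1 of \citet{JK}. The functions $\cR c_A$, $\cR c_B$ and $\cR w$ are finite, and so is $\E\int_0^\infty e^{-\rho t}|\tilde u(ye^{Z_t})|dt$ for $u\in\Sigma$. The dual value function of a retiree, $J_A(y)=\E\int_0^\infty e^{-\rho t}\tilde u_A(ye^{Z_t})dt$, satisfies
\[
-J_A'(e^z)=\cX_A(z)\equiv\cR c_A(z),
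\]
and her wealth $\cX_A$ decreases strictly from $\infty$ to $0$. By \eqref{eq:res}, $\cX_A'+q\cX_A\ge0$, and therefore
\begin{equation}\label{eq:XA}
\cX_A(z+L)\ge e^{-qL}\cX_A(z)\qquad\text{for }L\ge0,
\end{equation}
with equality if $c_A$ vanishes on $[z,\infty)$.

\subsection{Dual formulation}

The utility value of lifetime labor of \citet{JK}, divided by marginal utility, is
\[
v(T,z)=\sup_{\tau\le T}\E\int_0^\tau\xi_t\big(\e-w(z+Z_t)\big)dt .
\]
For $T=\infty$ the next proposition is their solution. Appendix \ref{app:A} proves it for all $T$.

\begin{pro}\label{pro:policy}
Let $T\in(0,\infty]$.
\begin{itemize}
\item[(a)] There is $b(T)=b(T,\e)\in\R$ such that $v(T,z)>0$ if and only if $z>b(T)$. The function $b$ is nonincreasing, and it is continuous on $(0,\infty)$. The time $\tau^*=\inf\{t<T: z+Z_t\le b(T-t)\}\wedge T$ attains $v(T,z)$. The point $b(\infty)$ is the solution of $\cW_\infty(b)=\e$, where
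\[
\cW_\infty(z)=\int_0^\infty pe^{-ps}w(z+s)ds .
\]
\item[(b)] The function $v$ is $C^1$ in $z$. On approaching $(T,b(T))$ from the region $\{v>0\}$ (in $z$ alone if $T=\infty$), $v_z$ tends to $0$ and $v_{zz}$ tends to $2\big(w(b(T))-\e\big)/\theta^2$.
\item[(c)] Put $\cX=\cX_A-v-v_z$. Every $x$ in Problem \ref{pr:1} equals $\cX(T,z)$ for some $z$, and the following plan is then optimal. Retire at $\tau^*$. Before $\tau^*$, consume $c_B(z+Z_t)$ and hold $-\frac\theta\sigma\cX_z(T-t,z+Z_t)$ in the risky asset. Afterwards, consume $c_A(z+Z_t)$ and hold $-\frac\theta\sigma\cX_A'(z+Z_t)$.
\end{itemize}
\end{pro}

Consider an agent who follows this plan and, after working for a while, retires before the mandatory date. From now on $T$ denotes the time that remains at that moment. Her jumps $\Delta c=c_{\tau^*-}-c_{\tau^*+}$ and $\Delta\pi=\pi_{\tau^*-}-\pi_{\tau^*+}$ are deterministic functions of $T$ and $\e$. We suppress $T$ and rescale the portfolio jump. With $b=b(T,\e)$, Proposition \ref{pro:policy} and \eqref{eq:w} give
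\begin{equation}\label{eq:jumps}
\Delta c(\e)=w(b)+w'(b),\qquad D(\e)\equiv\frac{\mu-r}{2}\,\Delta\pi(\e)=w(b)-\e .
\end{equation}
Her wealth at retirement is $x_R(\e)=\cX_A(b)$.

\subsection{The boundary as a function of the wage}

We now express the inverse of $\e\mapsto b(T,\e)$ through a set of measures that does not depend on the felicity functions.

Let $T<\infty$, $h>0$ and $\zeta_h=\inf\{t:Z_t=-h\}$. For a stopping time $\tau\le T\wedge\zeta_h$ that is not a.s.\ zero, define a probability measure $\nu_\tau$ on $[-h,\infty)$ by
\[
\int f\,d\nu_\tau=\frac{\E\int_0^\tau\xi_tf(Z_t)dt}{\E\int_0^\tau\xi_t\,dt}.
\]
Let $\cK_{T,h}$ be the weak closure of the set of these measures, and let $\cK_T=\bigcap_{h>0}\cK_{T,h}$. Let $\cK_\infty$ consist of the single measure $pe^{-ps}ds$ on $[0,\infty)$. Finally, put
\[
m_T=\sup_{\nu\in\cK_T}\int s\,\nu(ds),\qquad \beta=r+\frac{\kappa^2}{2\theta^2},\qquad f_T(s)=\int_0^Te^{-\beta t}\,\frac st\,\varphi_t(s)\,dt\quad(s>0),
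\]
where $\varphi_t$ is the centered normal density with variance $\theta^2t$.

\begin{lem}\label{lem:K}
The set $\cK_T$ is a weakly compact set of probability measures on $[0,\infty)$. It contains the measure $\nu_T^\circ$ with density proportional to $e^{\kappa s/\theta^2}f_T(s)$. Moreover, $m_T\le1/p$, and $m_T\to m_\infty=1/p$ as $T\to\infty$.
\end{lem}

\begin{proof}
The Laplace transform of a Brownian passage time gives $f_\infty(s)=e^{-\sqrt{2\beta}s/\theta}$. Hence
\begin{equation}\label{eq:fT}
e^{\kappa s/\theta^2}f_T(s)\uparrow e^{-ps}\qquad\text{as }T\uparrow\infty ,
\end{equation}
and the case $T=\infty$ is clear.

Let $T<\infty$ and $0<\lambda<p$. The function $\chi(s)=qe^{\lambda s}+\lambda e^{-qs}-(q+\lambda)$ is nonnegative, vanishes at zero, and satisfies
\[
\A\chi=r(q+\lambda)\Big(1-\frac{p-\lambda}{p}e^{\lambda s}\Big).
\]
It\^o's formula, localization and monotone convergence give $\int\A\chi\,d\nu_\tau\ge0$, that is,
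\[
\int e^{\lambda s}\nu_\tau(ds)\le\frac{p}{p-\lambda}.
\]
This bound passes to weak limits. So each $\cK_{T,h}$ is tight and hence compact, and $\cK_T$ is a compact set of measures on $[0,\infty)$. Using $e^{\lambda s}\ge1+\lambda s$ and letting $\lambda\downarrow0$ gives $m_T\le1/p$.

By the reflection principle and Girsanov's theorem, the density of $\nu_{T\wedge\zeta_h}$ at $s>-h$ is proportional to
\[
e^{\kappa s/\theta^2}\int_0^Te^{-\beta t}\big(\varphi_t(s)-\varphi_t(s+2h)\big)dt
=\frac{e^{\kappa s/\theta^2}}{\theta^2}\int_{|s|}^{s+2h}f_T(s')ds'.
\]
Multiply by $\theta^2/(2h)$. For $h\le1$ the result is bounded by a constant times $e^{-ps}$, and as $h\downarrow0$ it converges a.e.\ to $e^{\kappa s/\theta^2}f_T(s){\bf 1}_{\{s>0\}}$. The sets $\cK_{T,h}$ shrink as $h\downarrow0$, so $\nu_T^\circ\in\cK_T$. By \eqref{eq:fT}, the mean of $\nu_T^\circ$ tends to $1/p$.
\end{proof}

\begin{pro}\label{pro:index}
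For each $T\in(0,\infty]$, the function
\[
\cW_T(z)=\min_{\nu\in\cK_T}\int w(z+s)\,\nu(ds)
\]
is a continuous, strictly decreasing bijection from $\R$ onto $(0,w(-\infty))$. Its inverse is $\e\mapsto b(T,\e)$.
\end{pro}

\begin{proof}
The minimum is attained because $\cK_T$ is compact. Thus $\cW_T$ is positive and strictly decreasing. It is continuous because $w$ is uniformly continuous on every half-line $[z,\infty)$. We have $\cW_T(\infty)=0$ since $\cW_T\le w$, and $\cW_T(-\infty)=w(-\infty)$ since $\cK_T$ is tight. It remains to identify the inverse, which for $T=\infty$ is done in Proposition \ref{pro:policy}(a).

Let $T<\infty$, and let $\cW_{T,h}(z)\in(0,w(-\infty))$ be the same minimum taken over $\cK_{T,h}$. It equals the infimum over the measures $\nu_\tau$ and is nonincreasing in $z$. We claim that, for every $\e\in(0,w(-\infty))$,
\begin{equation}\label{eq:equiv}
\cW_{T,h}(z)<\e\iff z>b(T,\e).
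\end{equation}
If $\cW_{T,h}(z)<\e$, some $\tau$ has a positive payoff, so $v(T,z)>0$. Conversely, let $z>b=b(T,\e)$ and $z'=\min(z,b+h)$. Since $b(T-t,\e)\ge b$, the optimal time from $z'$ is at most $T\wedge\zeta_h$. Its payoff is positive, so $\cW_{T,h}(z)\le\cW_{T,h}(z')<\e$. This proves the claim.

By \eqref{eq:equiv}, $\cW_{T,h}(z)$ does not depend on $h$. The sets of minimizers are therefore nested, as well as nonempty and compact, and they have a common element. That element lies in $\cK_T$, so $\cW_{T,h}=\cW_T$. Now \eqref{eq:equiv} identifies the inverse.
\end{proof}

\section{Jumps of the Optimal Policies}\label{sec:jumps}

\subsection{The sharp bound}

For $a\ge0$ put
\[
g_T(a)=\min_{\nu\in\cK_T}\int e^{-as}\nu(ds).
\]
By Lemma \ref{lem:K}, $g_T$ is Lipschitz, $g_T(0)=1$, and $0<g_T(a)<1$ for $a>0$. For $\delta\in[0,1]$, let $a_T(\delta)$ be the largest root in $[0,1]$ of
\begin{equation}\label{eq:char}
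1-a=\delta\,g_T(a).
\end{equation}
A root exists by the intermediate value theorem. Define
\[
d_T(\delta)=\frac{1}{g_T(a_T(\delta))}-1 .
\]
Since $g_\infty(a)=p/(p+a)$, the number $d_\infty(\delta)$ is the larger root of $(1+d)(1-pd)=\delta$:
\begin{equation}\label{eq:dinf}
d_\infty(\delta)=\frac{1-p+\sqrt{(1+p)^2-4p\delta}}{2p}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $T\in(0,\infty]$.
\begin{itemize}
\item[(a)] Let $\delta\in[0,1]$. Suppose that Assumptions \ref{as:1} and \ref{as:2} hold and that $\Delta c(\e')\le\delta\e'$ for all $\e'\in(0,\e]$. Then
\[
\Delta\pi(\e)\ge\frac{2\,d_T(\delta)}{\mu-r}\,\e .
\]
If $d_T(\delta)>0$, the statement also holds with both inequalities reversed.
\item[(b)] We have $d_T(\delta)>0$ for $\delta<1$, and $d_T(1)>0$ if and only if $m_T>1$. The latter holds for all large $T$, including $T=\infty$, if $\rho+\theta^2>2r$, and for no $T$ otherwise.
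\item[(c)] If $d_T(\delta)>0$, some pair in $\cU$ has $\Delta c(\e)=\delta\e$ and $D(\e)=d_T(\delta)\e$ for all $\e>0$.
\item[(d)] Suppose that $\delta>1$, or that $\delta=1$ and $m_T\le1$. For every $\eta>0$, some pair in $\cU$ has $\Delta c(\e)\le\delta\e$ and $\Delta\pi(\e)\le\eta\e$ for all $\e>0$.
\end{itemize}
\end{theorem}

\begin{proof}
\noindent{\bf (a):} Let $a=a_T(\delta)$ and $b=b(T,\e)$. If $a=0$, the claim is $D(\e)\ge0$, which follows from $\cW_T\le w$. Let $a>0$.

By Proposition \ref{pro:index}, each $z\ge b$ is the boundary for the wage $\cW_T(z)\in(0,\e]$. By \eqref{eq:jumps}, the hypothesis says that
\begin{equation}\label{eq:ineq}
w+w'\le\delta\,\cW_T\qquad\text{on }[b,\infty).
\end{equation}
Put $\phi(s)=w(b+s)-w(b)e^{-as}$ for $s\ge0$. Since $\phi(0)=\phi(\infty)=0$, the function $\phi$ attains a maximum $M\ge0$. The measures in $\cK_T$ are carried by $[0,\infty)$, so
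\begin{equation}\label{eq:comp}
\cW_T(b+s)\le g_T(a)\,w(b)e^{-as}+M\qquad\text{for }s\ge0 .
\end{equation}
Combining \eqref{eq:char}, \eqref{eq:ineq} and \eqref{eq:comp} gives
\[
\phi(s)+\phi'(s)\le\delta\,\cW_T(b+s)-(1-a)w(b)e^{-as}\le\delta M .
\]
Hence $\phi(s)\le\delta M(1-e^{-s})$. Evaluated at a maximizer, this forces $M=0$, even when $\delta=1$. Now \eqref{eq:comp} at $s=0$ gives $\e\le g_T(a)w(b)$, that is, $D(\e)\ge d_T(\delta)\e$.

Under the reversed hypothesis take $M=\max(-\phi)$. Then $\cW_T(b+s)\ge g_T(a)w(b)e^{-as}-M$, and the same argument applies to $-\phi$.

\medskip
\noindent{\bf (b):} Note that $d_T(\delta)>0$ if and only if $a_T(\delta)>0$. For $\delta<1$, zero is not a root of \eqref{eq:char}. Let $\delta=1$. If some $\nu\in\cK_T$ has mean greater than one, then $g_T(a)<1-a$ for small $a>0$. Since $g_T(1)>0$, there is a positive root. If $m_T\le1$, Jensen's inequality gives
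\begin{equation}\label{eq:jensen}
g_T(a)\ge e^{-a}>1-a\qquad\text{for }a>0,
\end{equation}
so there is none. The last assertion follows from Lemma \ref{lem:K}.

\medskip
\noindent{\bf (c) and (d):} For $0<a\le1$ take $w(z)=c_A(z)=e^{-az}$ and $c_B(z)=(2-a)e^{-az}$. By Lemma \ref{lem:w} these come from a pair in $\cU$, and $w(-\infty)=\infty$. We have $\cW_T=g_T(a)w$, so \eqref{eq:jumps} gives, for all $\e>0$,
\begin{equation}\label{eq:power}
\Delta c(\e)=\frac{1-a}{g_T(a)}\,\e,\qquad D(\e)=\Big(\frac1{g_T(a)}-1\Big)\e .
\end{equation}
The choice $a=a_T(\delta)$ proves (c). As $a\downarrow0$, the two coefficients in \eqref{eq:power} tend to $1$ and $0$. If $m_T\le1$, the first stays below $1$ by \eqref{eq:jensen}. This proves (d).
\end{proof}

We have no closed form for $d_T$ when $T<\infty$. The following explicit bound is not claimed to be sharp. Its leading term for small $T$ does not involve the risk premium.

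\begin{cor}\label{cor:deadline}
Let $T<\infty$, $\rho\ge r$ and $0\le\delta<1$. If $\Delta c(\e')\le\delta\e'$ for all $\e'\in(0,\e]$, then
\[
\Delta\pi(\e)\ge\frac{5}{4\sigma}(1-\delta)\,e^{-\beta T/2}\sqrt T\,\e .
\]
\end{cor}

\begin{proof}
By \eqref{eq:ineq}, $w+w'\le\delta\e$ on $[b,\infty)$, so $w(b+s)\le\delta\e+(w(b)-\delta\e)e^{-s}$ for $s\ge0$. Integrating against $\nu_T^\circ$ and using $\e=\cW_T(b)$ gives
\[
(1-\delta)\e\le\big((1-\delta)\e+D(\e)\big)\int e^{-s}\nu_T^\circ(ds).
\]
The mean of $e^{-s}$ under the density proportional to $e^{\lambda s}f_T(s)$ is nonincreasing in $\lambda$, because its derivative is the covariance of $s$ and $e^{-s}$. Since $\kappa/\theta^2\ge1/2$, we obtain
\[
\frac{D(\e)}{(1-\delta)\e}\ge\frac{\int_0^\infty(e^{s/2}-e^{-s/2})f_T(s)ds}{\int_0^\infty e^{-s/2}f_T(s)ds}\ge\frac{\int_0^\infty sf_T(s)ds}{\int_0^\infty f_T(s)ds}.
\]
The last numerator equals $\frac{\theta^2}{2}\int_0^Te^{-\beta t}dt$, which is at least $\frac{\theta^2}{2}Te^{-\beta T/2}$. Since $\int_0^\infty s\varphi_t(s)ds<\frac25\theta\sqrt t$, the last denominator is at most $\frac45\theta\sqrt T$. Finally, $\Delta\pi=2D/(\theta\sigma)$.
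\end{proof}

\subsection{No mandatory retirement date}

When $T=\infty$, the schedule of portfolio jumps determines the schedule of consumption jumps.

\begin{theorem}\label{thm:identity}
Let $T=\infty$.
\begin{itemize}
\item[(a)] For every pair in $\cU$, the function $D$ is $C^1$ on $(0,w(-\infty))$, with $D>0$ and $D'>-1$. Moreover,
\begin{equation}\label{eq:identity}
\Delta c=\e+D-pD\,(1+D'),\qquad x_R'(\e)\,\Delta\pi(\e)=\frac qr\,\pi_{\tau^*+}.
\end{equation}
\item[(b)] Conversely, let $D$ be a $C^2$ function on a compact interval in $(0,\infty)$, with $D>0$ and $D'>-1$. Then some pair in $\cU$ has portfolio jump $2D/(\mu-r)$ on that interval.
\item[(c)] At a single wage $\e$, the attainable values of $(\Delta c,D)$ are exactly those with $D>0$ and $\Delta c<\e+D$.
\end{itemize}
\end{theorem}

\begin{proof}
\noindent{\bf (a):} We have $\cW_\infty'=p(\cW_\infty-w)<0$. Hence $D>0$, and $b(\e)=b(\infty,\e)$ is $C^1$ with $b'=-1/(pD)$. Differentiating $\e+D(\e)=w(b(\e))$ gives $w'(b)=-pD(1+D')$. This proves $D'>-1$ and, by \eqref{eq:jumps}, the first identity. The second follows from $x_R'=\cX_A'(b)b'$, $\pi_{\tau^*+}=-\frac\theta\sigma\cX_A'(b)$ and $\theta^2pq=2r$.

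\medskip
\noindent{\bf (b):} The graph of $\e+D(\e)$ has positive slope and lies above the diagonal. Prolong it slightly, join it by segments of positive slope to the line $(1+1/p)\e$ near $0$ and near $\infty$, and smooth the corners. This extends $D$ to a $C^2$ function on $(0,\infty)$ with $D>0$, $D'>-1$, and $D(\e)=\e/p$ for small and for large $\e$.

Solve $W'=-pD(W)$ with $W(0)=1$. The solution is a decreasing bijection from $\R$ onto $(0,\infty)$. Put $w=W+D(W)$. Then $w\in C^2$ and $w'<0$. Near each of $\pm\infty$, $w$ is a multiple of $e^{-z}$, so $w+w'$ is a $C^1$ function with compact support. For large $N$, both $c_A=Ne^{-z}$ and $c_B=c_A+w+w'$ are consumption curves, and Lemma \ref{lem:w} gives a pair in $\cU$.

Both $W$ and $\cW_\infty$ solve $f'=p(f-w)$ and are bounded at $+\infty$, so they coincide. By \eqref{eq:jumps}, this pair has the prescribed portfolio jumps.

\medskip
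\noindent{\bf (c):} Necessity follows from (a). For sufficiency, apply (b) to an affine $D$ on a short interval around $\e$, with the slope determined by \eqref{eq:identity}.
\end{proof}

By (c), an agent with a given wage can have no consumption jump and an arbitrarily small portfolio jump. So the sign in Proposition 4.2 of \citet{JK} cannot be strengthened to a uniform bound at one wage. The second identity in \eqref{eq:identity} connects that proposition with their Proposition 4.1: the portfolio jump is small relative to the retiree's holding exactly when retirement wealth rises steeply with the wage.

The next result interpolates between a single wage and all lower wages.

\begin{cor}\label{cor:range}
Let $T=\infty$, $\Lambda>1$ and $\delta\in[0,1]$. Suppose that $d_+\equiv d_\infty(\delta)>0$, and let $d_-\le0$ be the other root of $(1+d)(1-pd)=\delta$. Define an increasing bijection $\Phi:(0,d_+)\to(0,\infty)$ by
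\[
\Phi(f)=\int_0^f\frac{s\,ds}{(d_+-s)(s-d_-)} .
\]
If $\Delta c(\e')\le\delta\e'$ for all $\e'\in[\e/\Lambda,\e]$, then $D(\e)>\Phi^{-1}(\log\Lambda)\,\e$. No larger constant is valid for all pairs in $\cU$.
\end{cor}

\begin{proof}
Put $f(t)=e^{-t}D(e^t)$ on $[t_0,t_1]=[\log(\e/\Lambda),\log\e]$. By \eqref{eq:identity}, $e^{-t}\Delta c(e^t)=(1+f)(1-pf)-pff'$. So the hypothesis is equivalent to
\[
ff'\ge(d_+-f)(f-d_-).
\]
If $f(t_1)\ge d_+$, the claim holds. Otherwise $f<d_+$ on all of $[t_0,t_1]$, because $f'>0$ wherever $f<d_+$. Then $(\Phi\circ f)'\ge1$, and so $\Phi(f(t_1))\ge\log\Lambda+\Phi(f(t_0))>\log\Lambda$.

For sharpness take $f(t)=\Phi^{-1}(t-t_0+\eta)$ with $\eta>0$. It satisfies the differential inequality with equality, and the corresponding $D$ is smooth, positive and increasing. Apply Theorem \ref{thm:identity}(b) and let $\eta\downarrow0$.
\end{proof}

\section{Borrowing Constraint}\label{sec:borrow}

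In this section $T=\infty$, and we require $X_t\ge0$ for all $t$ in Problem \ref{pr:1}. \citet{JK} name borrowing constraints as a topic for further work. For $s\ge0$ put
\[
G(s)=\frac{2}{\theta^2(p+q)}\big(e^{ps}-e^{-qs}\big),\qquad H(s)=G(s)+G'(s)>0,
\]
so that $\A G=0$, $G(0)=0$ and $G'(0)=2/\theta^2$. Define
\[
F(b,L)=\frac{\int_0^LH(L-s)w(b+s)ds-\cX_A(b+L)}{\int_0^LH(s)ds},\qquad \widehat\cW(b)=\sup_{L>0}F(b,L).
\]
The following proposition is proved in Appendix \ref{app:B}.

\begin{pro}\label{pro:borrow}
Let $(u_B,u_A)\in\cU$.
\begin{itemize}
\item[(a)] The supremum is attained, and $\cW_\infty<\widehat\cW<w$. The function $\widehat\cW$ is a continuous, strictly decreasing bijection from $\R$ onto $(0,w(-\infty))$.
\item[(b)] Let $\e=\widehat\cW(b)$. For every $x\ge0$, the constrained problem has an optimal plan that retires as soon as wealth is at least $x_R=\cX_A(b)$. For $x<x_R$, its jumps at retirement are given by \eqref{eq:jumps}.
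\end{itemize}
\end{pro}

The bound uses the strictly convex function
\[
\psi(s)=\frac1r\left(\frac{pe^{qs}+qe^{-ps}}{p+q}-1\right),\qquad s\in\R,
\]
which satisfies $\psi(0)=\psi'(0)=0$. The hypothesis below is weaker than that of Theorem \ref{thm:main}, since its right side is $\delta\e$ and not $\delta\e'$. Sharpness refers to this weaker hypothesis. The two coincide for $\delta=0$.

\begin{theorem}\label{thm:borrow}
Consider the constrained problem under Assumptions \ref{as:1} and \ref{as:2}. Let $0\le\delta<1$, and suppose that $\Delta c(\e')\le\delta\e$ for all $\e'\in(0,\e]$. Let $x_R$ be the retirement wealth at wage $\e$, and define $\ell>0$ by $(1-\delta)\e\,\psi(\ell)=x_R$. Then
\[
\Delta\pi(\e)\ge\frac{2(1-\delta)\e}{(\mu-r)\,p}\big(1-e^{-p\ell}\big).
\]
For any given $\delta\in[0,1)$, $\e>0$ and $x_R>0$, the right side is the infimum over all pairs in $\cU$ that satisfy the hypothesis and have retirement wealth $x_R$ at wage $\e$. It is attained when $\delta=0$.
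\end{theorem}

\begin{proof}
Let $\e=\widehat\cW(b)$, $D=w(b)-\e$ and $j=c_B-c_A$. Integration by parts and \eqref{eq:w} give
\[
\big(\e-F(b,L)\big)\int_0^LH(s)ds=\cX_A(b+L)+\int_0^LG(L-s)\big(\e-j(b+s)\big)ds-D\,G(L).
\]
The left side is nonnegative and vanishes for some $L>0$. Hence
\begin{equation}\label{eq:Dmin}
D=\min_{L>0}\frac{\cX_A(b+L)+\int_0^LG(L-s)\big(\e-j(b+s)\big)ds}{G(L)} .
\end{equation}
By Proposition \ref{pro:borrow}, the hypothesis says that $j\le\delta\e$ on $[b,\infty)$. Put $\e_0=(1-\delta)\e$. By \eqref{eq:XA}, the numerator in \eqref{eq:Dmin} is at least $x_Re^{-qL}+\e_0\int_0^LG(s)ds$.

Let $D^*=\e_0(1-e^{-p\ell})/p$. We claim that
\begin{equation}\label{eq:psi}
x_Re^{-qL}+\e_0\int_0^LG(s)ds-D^*G(L)=\e_0\,\psi(\ell-L).
\end{equation}
As functions of $L$, both sides solve $\A f=\e_0$ and equal $x_R$ at $L=0$. Their derivatives at $L=0$ agree because
\[
\psi'(\ell)-q\psi(\ell)=\frac qr\big(1-e^{-p\ell}\big)=\frac{2}{\theta^2p}\big(1-e^{-p\ell}\big).
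\]
This proves \eqref{eq:psi}. Since $\psi\ge0$, we get $D\ge D^*$, which is the stated bound.

For sharpness, let $\eta>0$ and set
\[
c_A(z)=\alpha\,(e^{-z}-1)^+,\qquad j(z)=\delta\e\min\{1,(1-\eta z)^+\},\qquad c_B=c_A+j,
\]
where $\alpha>0$ is chosen so that $\cX_A(0)=x_R$. Both $c_A$ and $c_B$ are consumption curves. For $w_0\ge\e$, let $w$ solve $w+w'=j$ with $w(0)=w_0$. The function $e^zw'(z)$ has derivative $e^zj'(z)$ a.e. It therefore equals $\delta\e-w_0<0$ for $z\le0$ and is nonincreasing for $z\ge0$. So Lemma \ref{lem:w} gives a pair in $\cU$.

The number $\widehat\cW(0)$ is Lipschitz in $w_0$. It is below $\e$ when $w_0=\e$, and it exceeds $\cW_\infty(0)\ge pw_0/(1+p)$. Thus some $w_0$ gives $\widehat\cW(0)=\e$. The resulting pair satisfies the hypothesis and has retirement wealth $x_R$ at wage $\e$. Equality holds in \eqref{eq:XA} at $z=0$. Taking $L=\ell$ in \eqref{eq:Dmin} and using \eqref{eq:psi}, we find
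\[
D\le D^*+\frac{\delta\e\,\eta\,\ell}{G(\ell)}\int_0^\ell G(s)ds .
\]
The last term tends to zero with $\eta$, and it vanishes if $\delta=0$.
\end{proof}

\section{Example}\label{sec:example}

\subsection{The extremal felicity functions}

\citet{JK} illustrate their model with the family $u_B(c)=u(c)-l$, $u_A(c)=u(kc+b_0)$. Two members of this family attain every positive bound in Theorem \ref{thm:main}.

First let $k=1$, $b_0=0$ and $l>0$, with any $u\in\Sigma$. This is the additive disutility of \citet{CS}. Here $w(z)=le^{-z}$, so \eqref{eq:power} holds with $a=1$, and the bound for $\delta=0$ is attained.

Next let $l=b_0=0$, $k>1$ and $u(c)=c^{1-\gamma}/(1-\gamma)$ with $\gamma>1$. These are the preferences of \citet{FP} and \citet{DL}. Here
\[
w(z)=\frac{\gamma}{\gamma-1}\big(1-k^{1/\gamma-1}\big)e^{-z/\gamma},
\]
so \eqref{eq:power} holds with $a=1/\gamma$, whatever the value of $k$. If $0<\delta\le1$ and $d_T(\delta)>0$, the bound is attained at $\gamma=1/a_T(\delta)$. The pairs in Theorem \ref{thm:main}(d) are obtained by taking $\gamma$ large.

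\subsection{The size of the bounds}

Let $r=\rho=0.02$, $\mu=0.08$ and $\sigma=0.2$. Then $\theta=0.3$, $p=1/3$, $q=4/3$ and $\beta=1/32$, and \eqref{eq:dinf} becomes $d_\infty(\delta)=1+\sqrt{4-3\delta}$. The table lists lower bounds on $\Delta\pi/\e$ in years of wages, rounded down.

\begin{center}
\begin{tabular}{llccc}
\toprule
Setting & Result & $\delta=0$ & $\delta=1/4$ & $\delta=1$\\
\midrule
$T=\infty$, all lower wages & Theorem \ref{thm:main} & 100 & 93 & 66\\
$T=\infty$, wages in $[\e/2,\e]$ only & Corollary \ref{cor:range} & 73 & 66 & 33\\
$T=\infty$, $X\ge0$, $x_R=10\e$, all lower wages & Theorem \ref{thm:borrow} & 23 & 19 & --\\
$T=4$, all lower wages & Corollary \ref{cor:deadline} & 11 & 8 & --\\
\bottomrule
\end{tabular}
\end{center}

In the first row, the best bound falls from $200/3$ at $\delta=1$ to zero for every $\delta>1$. The reversed inequality in Theorem \ref{thm:main}(a) also makes the prediction two-sided. If $0\le\Delta c(\e')\le\e'/4$ for all $\e'\le\e$, then $93\e\le\Delta\pi(\e)\le100\e$, whatever the pair in $\cU$.

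\section{Concluding Remarks}\label{sec:conclusion}

We have shown that the two jumps at retirement in the unified model are governed by one function, the reservation wage. A small portfolio jump requires the reservation wage to vary slowly with marginal utility. A slowly varying reservation wage makes consumption fall by about the whole wage. General felicity functions can avoid this trade-off at one wage, but over a range of wages they are subject to the sharp bounds above.

The wage is constant throughout, preferences are time separable and do not depend on age, and the risky holding is not capped. We have treated the mandatory date and the borrowing constraint separately. Their combination, which \citet{HJO} solve for Cobb--Douglas preferences, is not covered by our results.

\appendix

\section{Proof of Proposition \ref{pro:policy}}\label{app:A}

\noindent{\bf Step 1: (a) and (b) for $T=\infty$.} The function $\cW_\infty$ decreases strictly from $w(-\infty)$ to $0$. It satisfies $\cW_\infty<w$ and $\cW_\infty'=p(\cW_\infty-w)$. Let $\cW_\infty(b)=\e$, and define $f=0$ on $(-\infty,b]$ and
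\[
f(z)=\frac qr\int_b^ze^{-q(z-s)}\big(\e-\cW_\infty(s)\big)ds>0\qquad\text{for }z>b .
\]
Then $f\in C^1$, with $f(\infty)=\e/r$ and $f'(\infty)=0$. The factorization of $\A$ gives $\A f=w-\e$ on $(b,\infty)$, while $\A f=0<w-\e$ on $(-\infty,b)$. Hence
\[
\xi_tf(z+Z_t)+\int_0^t\xi_s\big(\e-w(z+Z_s)\big)ds
\]
is a supermartingale, and a martingale up to $\tau^*$. Since $f$ is bounded, $\E\xi_t\to0$ and $\cR w<\infty$, optional stopping shows that $f=v(\infty,\cdot)$ and that $\tau^*$ is optimal. Part (b) follows from the equation for $f$.

\medskip
\noindent{\bf Step 2: (a) for $T<\infty$.} For $z'>z$ and $T'>T$,
\[
0\le v(T,z')-v(T,z)\le\cR w(z)-\cR w(z'),\qquad 0\le v(T',z)-v(T,z)\le\e(T'-T).
\]
So $v$ is continuous and nondecreasing in both variables. It is positive where $w(z)<\e$, and it is at most $v(\infty,z)$. Thus $b(T)=\max\{z:v(T,z)=0\}$ is finite, nonincreasing and left-continuous, and $w(b(T))\ge\e$.

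For a finite-horizon Markov stopping problem with continuous value and integrable rewards, the first entry time into the stopping set is optimal, and the value process is a martingale up to that time \citep[Chapter I, Section 2]{PS}. So $\tau^*$ is optimal. By the martingale property, $f=v+\cR w-\e/r$ is a smooth solution of the constant-coefficient equation $\partial_Tf=\A f$ in $\{v>0\}$. Since $w\in C^1$, we have $\cR w\in C^3$. Therefore $v$ and $v_z$ are $C^{1,2}$ in $\{v>0\}$, and there
\begin{equation}\label{eq:pde}
\A v=v_T+w-\e\ge w-\e .
\end{equation}

Suppose that $b(T+)<b(T)$. On the interval $(b(T+),b(T))$ we then have $\A v(T',\cdot)\ge w-\e>0$ for all $T'>T$, while $v(T',\cdot)\to0$ uniformly as $T'\downarrow T$. Integration against a smooth nonnegative test function gives a contradiction. So $b$ is continuous.

\medskip
\noindent{\bf Step 3: (b) for $T<\infty$.} Let $z>b=b(T)$ and $\zeta=\zeta_{z-b}$. The optimal time from $(T,z)$ satisfies $\tau^*\le\zeta$. Using $\tau^*\wedge(T-h)$ at the point $(T-h,z)$ gives
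\[
v(T,z)-v(T-h,z)\le\e h\,\mathbb Q(\zeta>T-h).
\]
Using $\tau^*$ at the point $(T,z-h)$ gives
\begin{align*}
v(T,z)-v(T,z-h)&\le\E\int_0^\zeta\xi_t\big(w(z-h+Z_t)-w(z+Z_t)\big)dt\\
&=\cR w(z-h)-\cR w(z)-e^{-q(z-b)}\big(\cR w(b-h)-\cR w(b)\big),
\end{align*}
where we used the strong Markov property and $\E[\xi_\zeta;\zeta<\infty]=e^{-q(z-b)}$. Dividing by $h$ and letting $h\downarrow0$, we obtain
\[
0\le v_T\le\e\,\mathbb Q(\zeta\ge T),\qquad 0\le v_z\le e^{-q(z-b)}(\cR w)'(b)-(\cR w)'(z).
\]
Both upper bounds tend to zero as $z-b(T)\to0$, locally uniformly in $T\in(0,\infty)$. Since $b$ is continuous, $v_T$ and $v_z$ tend to zero at the boundary. The limit of $v_{zz}$ now follows from \eqref{eq:pde}.

\medskip
\noindent{\bf Step 4: (c).} We use the static budget constraint \citep[Proposition 3.1 and its proof]{JK}. Every admissible plan satisfies
\[
\E\int_0^\infty\xi_t\big(c_t-\e{\bf 1}_{\{t<\tau\}}\big)dt\le x .
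\]
Every $(c,\tau)$ that gives equality is financed by some portfolio, with wealth equal to the conditional present value of future consumption less wages.

For $\tau\le T$ and $Y_t=ye^{Z_t}$ put
\[
J^\tau(y)=\E\left[\int_0^\tau e^{-\rho t}\big(\tilde u_B(Y_t)+\e Y_t\big)dt+\int_\tau^\infty e^{-\rho t}\tilde u_A(Y_t)dt\right].
\]
Then $J(y)\equiv\sup_\tau J^\tau(y)=J_A(y)+y\,v(T,\log y)$ is $C^1$, and $-J'(e^z)=\cX(T,z)$. By the budget constraint and $u(c)\le\tilde u(y)+yc$, every admissible plan has utility at most $J(y)+xy$.

Fix $y=e^z$, and let $(c^*,\tau^*)$ be the plan in (c). Hold the random time $\tau^*$ fixed. The function $J^{\tau^*}$ is differentiable by dominated convergence, and it touches $J$ from below at $y$. Their derivatives at $y$ therefore agree:
\[
\cX(T,z)=\E\int_0^\infty\xi_t\big(c_t^*-\e{\bf 1}_{\{t<\tau^*\}}\big)dt .
\]
So the plan can be financed from $x=\cX(T,z)$. Its utility is $J(y)+xy$, and hence it is optimal. By the Markov property its wealth is $\cX(T-t,z+Z_t)$ before $\tau^*$ and $\cX_A(z+Z_t)$ afterwards. It\^o's formula gives the portfolio.

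Finally, $\cX(T,z)\to\infty$ as $z\to-\infty$. As $z\to\infty$ we have $\tau^*\to T$, and the cost of consumption is at most $\cR c_A(z)+\cR c_B(z)\to0$. So $\cX(T,z)\to-\e(1-e^{-rT})/r$, and by continuity every $x$ in Problem \ref{pr:1} is covered. \qed

\section{Proof of Proposition \ref{pro:borrow}}\label{app:B}

Given $b$ and $\e$, in this appendix let $v=0$ on $(-\infty,b]$ and
\[
v(z)=\int_b^zG(z-s)\big(w(s)-\e\big)ds\qquad\text{for }z>b .
\]
On $[b,\infty)$ this is the solution of $\A v=w-\e$ with $v(b)=v'(b)=0$. Put $\cX=\cX_A-v-v'$. Then
\begin{equation}\label{eq:XF}
\cX(b+L)=\big(\e-F(b,L)\big)\int_0^LH(s)ds,\qquad \A\cX=\e-c_B\ \text{ on }(b,\infty).
\end{equation}

\noindent{\bf Step 1: proof of (a).} First take $\e=\cW_\infty(b)$. Then $v$ is the function $f$ in Step 1 of Appendix \ref{app:A}, so $\cX(\infty)=-\e/r$. By \eqref{eq:XF}, $F(b,L)$ exceeds $\cW_\infty(b)$ for large $L$ and tends to it as $L\to\infty$. Also $F(b,L)\to-\infty$ as $L\downarrow0$, and $F(b,L)<w(b)$ for all $L$. So the supremum is attained and $\cW_\infty<\widehat\cW<w$. These inequalities give the limits of $\widehat\cW$ at $\pm\infty$.

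For $b$ in a compact set, there is $L_0>0$ such that $F(b,L)<0$ for $L<L_0$. The functions $F(\cdot,L)$ with $L\ge L_0$ are equicontinuous there, because $w$ and $\cX_A$ are uniformly continuous on right half-lines. Hence $\widehat\cW$ is continuous.

Let $b<b'$ and $\e'=\widehat\cW(b')=F(b',L')$, and put $z'=b'+L'$. Since $w>\e'$ on $[b,b']$,
\[
\int_b^{z'}H(z'-s)\big(w(s)-\e'\big)ds>\int_{b'}^{z'}H(z'-s)\big(w(s)-\e'\big)ds=\cX_A(z').
\]
Thus $F(b,z'-b)>\e'$, and $\widehat\cW$ is strictly decreasing.

\medskip
\noindent{\bf Step 2: the candidate.} Now let $\e=\widehat\cW(b)=F(b,L)$ and $\hat z=b+L$. By \eqref{eq:XF}, $\cX\ge0$ and $\cX(\hat z)=\cX'(\hat z)=0$.

We claim that $v\ge0$ on $[b,\hat z]$. By its definition, $v(z)\ge0$ wherever $w(z)\ge\e$. So a negative minimum could occur only at a point where $\A v=w-\e<0$. At an interior negative minimum we would have $\A v\ge-rv>0$. At a negative minimum at $\hat z$ we would have $v+v'<0$, whereas $v(\hat z)+v'(\hat z)=\cX_A(\hat z)>0$. This proves the claim.

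Hence $J(y)=J_A(y)+y\,v(\log y)$ satisfies $J\ge J_A$ on $(0,e^{\hat z}]$. It is $C^1$ and piecewise $C^2$, and $J'(y)=-\cX(\log y)\le0$, with equality at $e^{\hat z}$.

\medskip
\noindent{\bf Step 3: proof of (b).} For $z\le\hat z$ define
\[
A_t=\sup_{s\le t}\,(z+Z_s-\hat z)^+,\qquad \hat Z_t=z+Z_t-A_t,\qquad Y_t=e^{\hat Z_t}.
\]
Take any admissible plan with $X\ge0$, and for $t\le\tau$ set
\[
N_t=e^{-\rho t}\big(J(Y_t)+Y_tX_t\big)+\int_0^te^{-\rho s}\big(\tilde u_B(Y_s)+Y_sc_s\big)ds .
\]
By It\^o's formula and $J'(e^{\hat z})=0$, the finite-variation part of $dN_t$ is
\[
e^{-\rho t}Y_t\Big[(\A v+\e-w)(\hat Z_t)\,dt-X_t\,dA_t\Big]\le0 .
\]
The process $N$ is bounded below, because $Y\le e^{\hat z}$ and both $J$ and $\tilde u_B$ are nonincreasing. So $N_{t\wedge\tau}$ is a convergent supermartingale, and $\E N_\tau\le J(e^z)+xe^z$.

We have $u_B(c_t)\le\tilde u_B(Y_t)+Y_tc_t$. On $\{\tau<\infty\}$, the budget constraint bounds the conditional expected utility after retirement, discounted to time $\tau$, by $J_A(Y_\tau)+Y_\tau X_\tau\le J(Y_\tau)+Y_\tau X_\tau$. On $\{\tau=\infty\}$, the first term of $N_t$ has a nonnegative lower limit. Hence the plan has utility at most $J(e^z)+xe^z$.

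Every $x\ge0$ equals $\cX(z)$ for some $z\le\hat z$. Let $\tau$ be the first time that $\hat Z\le b$. Before $\tau$ take
\[
c_t=c_B(\hat Z_t),\qquad \pi_t=-\frac\theta\sigma\cX'(\hat Z_t),
\]
and afterwards follow the optimal plan of a retiree. By \eqref{eq:XF}, $\cX'(\hat z)=0$ and It\^o's formula, wealth up to $\tau$ is $X_t=\cX(\hat Z_t)\ge0$. In particular $X_t\,dA_t=0$. So $N_{t\wedge\tau}$ is a bounded martingale, and all the inequalities above are equalities. The plan is therefore optimal.

It follows that $J(e^z)+e^z\cX(z)\le J(y)+y\cX(z)$ for all $y\in(0,e^{\hat z}]$. Thus $J$ lies above its tangents, so it is convex and $\cX$ is nonincreasing on $(-\infty,\hat z]$. Since $v''(b+)=2(w(b)-\e)/\theta^2>0$, we have $\cX'(b+)<0$. So $\tau$ is the first time that wealth is at least $\cX_A(b)$. The value of $v''(b+)$, together with \eqref{eq:w}, gives \eqref{eq:jumps}. \qed

\end{document}
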